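\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{con}{Condition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title{A Uniform Extremal Law for Laplacian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be the Laplacian of an $n\times n$ symmetric matrix with independent standard Gaussian entries. We prove that $\lm(L)\le xn/\sqrt{n-1}$ has probability $\exp\{-nI(x)(1+O(n^{-c}))\}$, uniformly over all $x\ge0$, where $c>0$ and $I$ is given by an explicit variational formula in two real variables. This estimate contains the Gumbel law with its exact rate of convergence, exact asymptotics for the upper tail, and the moderate and large deviations of the lower tail, down to the event that $L$ is negative semidefinite. For i.i.d.\ sub-Gaussian entries with zero mean and unit variance, the same function $I$ governs the range $0\le x=o(\sqrt n)$, after inserting Cram\'er's correction for one row sum and allowing an additional relative error $O(x/\sqrt n)$. In particular, the lower large deviations are universal in this class.
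\end{abstract}

\section{Introduction}

Whether a semidefinite relaxation solves a problem such as $\mathbb Z_2$ Synchronization exactly is decided by the largest eigenvalue of a random Laplacian matrix \cite{Ba}. The probability of success, as a function of the signal-to-noise ratio, is the distribution function of that eigenvalue. A weak limit theorem describes this function only in a shrinking window around the threshold. Here we describe it at every level for Gaussian noise, and up to the end of the moderate deviation range for sub-Gaussian noise.

For Wigner matrices the typical fluctuations and the large deviations are separate questions. The Tracy--Widom law is universal, while the cost of an unusually large top eigenvalue depends on the law of the entries \cite{AGH}. The cost of an unusually small one is of order $n^2$ for the Gaussian ensembles \cite{DM}. We show that for Laplacian matrices one function describes the fluctuations together with both tails.

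To be specific, let $X=(X_{ij})$ be a real symmetric $n\times n$ matrix with zero diagonal. Its \textit{Laplacian} is
\begin{equation}\label{lap}
L=\diag(X\one)-X=\sum_{i<j}X_{ij}(e_i-e_j)(e_i-e_j)^t,
\end{equation}
where $\one=(1,\dots,1)^t$. Since $L\one=0$, we always have $\lm(L)\ge0$. We take the entries above the diagonal to be i.i.d.\ and sub-Gaussian, with zero mean and unit variance, and study
\[
T_n=\frac{\sqrt{n-1}}{n}\,\lm(L).
\]
The difference between this normalization and $1/\sqrt n$ matters only far in the upper tail.

Ding and Jiang \cite{DJ} showed that $T_n/\sqrt{2\log n}\to1$ in probability. Arenas-Velilla and P\'erez-Abreu \cite{AP} proved a Gumbel law for the largest diagonal entry in the Gaussian case, and stated one for the largest eigenvalue. The centering in the latter statement is asymptotic to $2\sqrt{\log n}$, so by \cite{DJ} it needs a correction. Campbell, Luh and O'Rourke \cite{CLO1} proved the correct form: $a_n(T_n-b_n)$ is asymptotically Gumbel, where
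\begin{equation}\label{ab}
a_n=\sqrt{2\log n},\qquad b_n=a_n-\frac{\log\log n+\log4\pi-2}{2a_n}.
\end{equation}
They recently extended this to sub-Gaussian entries \cite{CLO2}. These two papers are the closest to ours. They also treat any fixed number of top eigenvalues, which we do not. Their limit theorems concern the window $x=b_n+O(1/a_n)$ and have no error term.

Let $\varphi$ be the standard Gaussian density, and define
\begin{equation}\label{I}
I(x)=\inf_{\omega\in\R}\ \sup_{\theta\ge0}\left\{\theta(\omega-x)-\frac{\theta^2}2-\log\int_{-\infty}^{\omega}e^{-\theta/(\omega-y)}\varphi(y)\,dy\right\}.
\end{equation}
Our main result, Theorem \ref{main}, says that for Gaussian entries
\begin{equation}\label{intro}
\sup_{x\ge0}\left|\frac{-\log\PP(T_n\le x)}{nI(x)}-1\right|=O(n^{-1/700}).
\end{equation}
Thus $T_n$ behaves, on the whole half-line, like the maximum of $n(1+o(1))$ independent variables with distribution function $e^{-I}$. For sub-Gaussian entries and $0\le x=o(\sqrt n)$, the same holds with $I(x)$ multiplied by Cram\'er's correction for a row sum and with an additional error $O(x/\sqrt n)$. The correction tends to one when $x=o(n^{1/6})$. We have not optimized the exponent $1/700$.

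Inside the Gumbel window, the theorem gives an approximation with polynomially small error, and it shows that the distance to the Gumbel law is asymptotic to $(\log\log n)^2/(16e\log n)$. Above the window it gives the tail probability up to a factor $1+o(1)$. Below the window it gives the logarithm of the probability. For example, $L$ is negative semidefinite with probability $e^{-nI(0)+o(n)}$, with the same constant $I(0)$ for every entry law in our class.

Related large deviation questions have been studied for other quantities. The probability that all diagonal entries of a Gaussian Laplacian have the same sign is estimated in \cite{ADLO}. McKenna \cite{Mc} treats the largest eigenvalue of a Wigner matrix with a deterministic deformation. Hazra, den Hollander and Markering \cite{HHM} treat Laplacians of dense random graphs, for deviations of order $n$ rather than $\sqrt n$.

Section 2 recalls the known results that we use and studies $I$. Section 3 contains the non-asymptotic estimates. The main one compares two entry laws by a small shift of the level $x$, with a multiplicative rather than an additive error, so that it applies to exponentially rare events. Section 4 treats Gaussian entries at low and moderate levels, and Section 5 completes the proof.

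\section{On the spectral tail of the Laplacian}

We write $\Phi$ for the standard Gaussian distribution function and $\bP=1-\Phi$. The following assumption is in force throughout.

\begin{con}\label{con}
The variables $X_{ij}$, $i<j$, are independent copies of a fixed random variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E e^{a\xi^2}<\infty$ for some $a>0$.
\end{con}

Constants $c,C>0$ and implied constants may depend on the law of $\xi$, and $n$ is always sufficiently large.

\subsection{Known results}

Bryc, Dembo and Jiang \cite{BDJ} identified the limiting spectral distribution of $L/\sqrt n$ as the free convolution $\gamma_M$ of the semicircle and standard Gaussian laws. It has a density, and Biane \cite{Bi} describes it as follows. Let $\mathsf G(w)=\int\varphi(y)(w-y)^{-1}dy$. For every real $u$ there is a unique $v>0$ such that $w=u+\mathrm iv$ satisfies
\begin{equation}\label{curve}
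\int|w-y|^{-2}\varphi(y)\,dy=1.
\end{equation}
The map $w\mapsto w+\mathsf G(w)$ sends this curve homeomorphically onto $\R$, and the region above it conformally onto the upper half-plane. In that region, the Cauchy transform of $\gamma_M$ at $w+\mathsf G(w)$ equals $\mathsf G(w)$.

For the diagonal entries, put
\[
S_i=\frac{L_{ii}}{\sqrt{n-1}},\qquad R_n(x)=\frac{\PP(S_1>x)}{\bP(x)}.
\]
Cram\'er's theorem \cite[Chapter VIII, Theorem 1]{Pe} states that, for $0\le x=o(\sqrt n)$,
\begin{equation}\label{cramer}
R_n(x)=\exp\left\{\frac{x^3}{\sqrt{n-1}}\,\mathcal C\Big(\frac{x}{\sqrt{n-1}}\Big)\right\}\left(1+O\Big(\frac{1+x}{\sqrt n}\Big)\right),
\end{equation}
where $\mathcal C$ is analytic near $0$ and $\mathcal C(0)=\E\xi^3/6$. It applies equally to $-\xi$. For the off-diagonal part we have \cite[Section 4.4]{Ve}
\begin{equation}\label{norm}
\PP(\|X\|>r\sqrt n)\le e^{-cr^2n},\qquad r\ge C.
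\end{equation}

We also need Stahl's theorem \cite{St,Er}: if $A$ is symmetric and $B$ is positive semidefinite, there is a positive measure $\nu$ on $[0,\|B\|]$ such that $\Tr e^{A+sB}=\int e^{sr}\nu(dr)$ for all real $s$. Consequently
\begin{equation}\label{stahl}
0\le\partial_s^{k+1}\Tr e^{A+sB}\le\|B\|\,\partial_s^{k}\Tr e^{A+sB},\qquad k\ge0.
\end{equation}
Finally, we use Gaussian concentration and the inequalities of Sudakov--Fernique, Hoeffding, Bernstein and Harris \cite{BLM,Ve}. The last one says that decreasing events of independent real random variables are positively correlated.

\subsection{On the function $I$}

Denote by $Z(\omega,\theta)$ the integral in \eqref{I}, and by $J(\omega,x)$ the supremum over $\theta$. Let
\[
m(\omega)=\int\frac{\varphi(y)\,dy}{\max(\omega-y,1)},\qquad h(\omega)=\omega+m(\omega).
\]
The function $h$ is increasing. For large $\omega$ we have $1/2\le h'(\omega)\le1$ and $m(\omega)=\omega^{-1}+O(\omega^{-3})$. Hence $\omega_x:=h^{-1}(x)=x-x^{-1}+O(x^{-3})$ as $x\to\infty$.

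\begin{prop}\label{propI}
\begin{enumerate}
\item[(a)] The function $I$ is finite, positive and nonincreasing, and $\sqrt{2I}$ is $1$-Lipschitz. Moreover, $I(x)\ge(2-x)_+^2/4$.
\item[(b)] As $x\to\infty$, both $I(x)$ and $\gamma_M((x,\infty))$ are equal to $\bP(\omega_x)(1+O(e^{-x^2/20}))$. In particular,
\begin{equation}\label{Iasym}
I(x)=e\,\bP(x)\,(1+O(x^{-2})).
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $F(\theta)$ be the expression in braces in \eqref{I}. Then $F(\theta)+\theta^2/2$ is concave and continuous on $[0,\infty)$, and $F(0)\ge0$. So $F$ has a maximizer $\theta_*$, and
\begin{equation}\label{theta}
F(\theta)\le J(\omega,x)-\tfrac12(\theta-\theta_*)^2,\qquad \theta_*\le\sqrt{2J(\omega,x)}.
\end{equation}
For $\delta\ge0$ it follows that
\[
J(\omega,x)\le J(\omega,x-\delta)\le J(\omega,x)+\theta_*\delta+\tfrac12\delta^2\le\tfrac12\big(\sqrt{2J(\omega,x)}+\delta\big)^2.
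\]
This gives monotonicity and the Lipschitz bound. Positivity follows from $J(\omega,x)\ge-\log\Phi(\omega)+(\omega-x)_+^2/2$. The inequality $1/s\ge2-s$ for $s>0$ gives $Z(\omega,\theta)\le e^{\theta(\omega-2)+\theta^2/2}$. Thus $F(\theta)\ge\theta(2-x)-\theta^2$, which proves the last claim.

(b) Let $\ep=e^{-x^2/10}$ and $\omega=\omega_x-2\ep$, so that $h(\omega)\le x-\ep$. For a standard Gaussian variable $d$,
\[
\E\Big[\frac1{\omega-d}\,\Big|\,d\le\omega-\ep\Big]\le\frac{m(\omega)+\bP(\omega-1)/\ep}{\Phi(\omega-\ep)}\le m(\omega)+\ep.
\]
By Jensen's inequality, $Z(\omega,\theta)\ge\Phi(\omega-\ep)e^{-\theta(m(\omega)+\ep)}$. Hence $I(x)\le-\log\Phi(\omega_x-3\ep)$.

Conversely, if $\omega\le\omega_x+\ep$, the choice $\theta=0$ gives $J(\omega,x)\ge-\log\Phi(\omega_x+\ep)$. If $\omega>\omega_x+\ep$, then $h(\omega)\ge x+\ep/2$, and Hoeffding's lemma gives $Z(\omega,\theta)\le e^{-\theta m(\omega)+\theta^2/8}$. So $J(\omega,x)\ge\ep^2/10$, which is much larger than $\bP(\omega_x)$. Since $\bP(\omega_x+O(\ep))=\bP(\omega_x)(1+O(x\ep))$, the claim for $I$ follows.

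For $\gamma_M$, observe that above the curve \eqref{curve}
\[
\int\log(w+\mathsf G(w)-y)\,\gamma_M(dy)=\int\log(w-y)\varphi(y)\,dy+\tfrac12\mathsf G(w)^2,
\]
because both sides have derivative $\mathsf G(1+\mathsf G')$ and equal $\log w+o(1)$ as $w\to\mathrm i\infty$. Let $w=u+\mathrm iv$ be the point of the curve with $w+\mathsf G(w)=x$. There $\im\mathsf G(w)=-v$ and $|u-x|\le1$. Taking imaginary parts and passing to this boundary point, we get
\[
\gamma_M((x,\infty))=\bP(u)+\frac1\pi\int\kappa\Big(\frac{u-y}v\Big)\varphi(y)\,dy,\qquad\kappa(s)=\arctan\frac1s-\frac s{1+s^2}.
\]
As $|\kappa(s)|\le C/(1+s^2)$, the integral is $O(v^2)$ by \eqref{curve}. Splitting \eqref{curve} at $|y-u|=2$ gives $1\le1/4+\pi\varphi(u-2)/v$, so $v\le5\varphi(u-2)$. Splitting the integral for $\re\mathsf G(w)$ at $y=u-1$, and using Cauchy--Schwarz and \eqref{curve} on the upper part, gives
\[
|x-h(u)|\le v^2+2\bP(u-1)^{1/2}.
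\]
Thus $u=\omega_x+O(e^{-x^2/5})$, which finishes the proof.
\end{proof}

By part (a), $I(0)\ge1>\log2=-\log\gamma_M((-\infty,0])$. So the function $I$, although it has the same tail as $\gamma_M$, is not the rate obtained by sampling $n$ independent points from $\gamma_M$.

\section{Non-asymptotic estimates and comparison inequalities}

\subsection{A diagonal matrix plus a Gaussian matrix}

Let $N\le n$ and let $D=\diag(d_1,\dots,d_N)$ be deterministic. Let $W$ be an $N\times N$ GOE matrix with variance $1/n$ off the diagonal and $2/n$ on it. The expression in the next result is the one whose infimum over $\omega$ gives the right edge of a free convolution with the semicircle law \cite{Bi}. Part (a) adapts the classical comparison argument in \cite{DS}, and part (b) starts from Pastur's equation \cite{Pa}.

\begin{prop}\label{edge}
\begin{enumerate}
\item[(a)] For $\omega>\max_id_i$ and $\ep>0$,
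\[
\PP\Big(\lm(D+W)>\omega+\frac1n\sum_i\frac1{\omega-d_i}+\ep\Big)\le e^{-n\ep^2/4}.
\]
\item[(b)] There is an absolute constant $c_0>0$ with the following property. Let $n^{-1/20}\le\ep\le1/10$, let $1\le k\le\ep^2n$ be an integer, and let $x\in\R$ satisfy
\[
\PP(\lm(D+W)\le x)>\exp(-c_0nk\ep^{12}).
\]
Then there is $\omega\in[x-3,x+3]$ such that fewer than $k$ of the $d_i$ exceed $\omega-\ep$, and
\[
\omega+\frac1n\sum_{i:\,d_i\le\omega-\ep}\frac1{\omega-d_i}\le x+25\ep.
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $\zeta$ be a standard Gaussian vector. For two unit vectors with inner product $\rho$, the increment of $u\mapsto u^tWu$ has variance $4(1-\rho^2)/n$. This is at most $8(1-\rho)/n$, the corresponding variance for $u\mapsto2\zeta^tu/\sqrt n$. Completing the square, we have on the unit sphere
\[
u^tDu+2\zeta^tu/\sqrt n\le\omega+\zeta^t(\omega-D)^{-1}\zeta/n.
\]
By Sudakov--Fernique, $\E\lm(D+W)\le\omega+n^{-1}\sum_i(\omega-d_i)^{-1}$. Gaussian concentration gives (a).

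(b) Replacing $d_i$ by $\min(d_i,x+5)$ preserves the hypothesis and does not change the conclusion. So assume $d_i\le x+5$. Put
\[
\eta=\ep^3,\quad z=x+\ep+\mathrm i\eta,\quad G=(z-D-W)^{-1},\quad\mathfrak m=\tfrac1n\E\Tr G,\quad w=z-\mathfrak m=u+\mathrm iv.
\]
Note that $v\ge\eta$. For a set $A$ of indices, $W\mapsto\sum_{i\in A}G_{ii}$ is $\sqrt{|A|}\,\eta^{-2}$-Lipschitz in the Hilbert--Schmidt norm. Its real or imaginary part therefore deviates from its mean by $s$, in a given direction, with probability at most
\begin{equation}\label{conc}
\exp\big(-n\eta^4s^2/(4|A|)\big).
\end{equation}
Gaussian integration by parts gives $\E[WG]=n^{-1}\E[(\Tr G)G+G^2]$, whence
\[
(w-D)\E G=\mathrm{Id}+\E[(n^{-1}\Tr G-\mathfrak m)G]+n^{-1}\E G^2.
\]
By \eqref{conc}, the last two terms have norm at most $C/(n\eta^3)$. Since $n\eta^5\ge n^{1/4}$,
\begin{equation}\label{pastur}
\big|\E G_{ii}-(w-d_i)^{-1}\big|\le C/(n\eta^4)\le\eta.
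\end{equation}
Summing the imaginary parts and using $-\im\mathfrak m=v-\eta$, we obtain
\begin{equation}\label{stab}
\frac1n\sum_i|w-d_i|^{-2}\le1.
\end{equation}
In particular $|\mathfrak m|\le1+\eta$ and $|u-x|\le2$. Summing the real parts gives
\begin{equation}\label{real}
u+\frac1n\sum_i\re\frac1{w-d_i}\le x+2\ep.
\end{equation}

On the event $\lm(D+W)\le x$, we have $-\im G_{ii}\le\eta/\ep^2=\ep$ and $\re G_{ii}\ge0$ for all $i$. Take $c_0=1/40000$. If $-\im\mathfrak m>2\ep$, then \eqref{conc} with $A=\{1,\dots,N\}$ and $s=n\ep$ contradicts the hypothesis. Hence $v\le3\ep$.

If $d_i>u+\ep$, then $v\le3(d_i-u)$ and $d_i-u\le7$. So $\re(w-d_i)^{-1}\le-1/70$, and $\re\E G_{ii}\le-1/100$ by \eqref{pastur}. If there were a set $A$ of $k$ such indices, \eqref{conc} with $s=k/100$ would again contradict the hypothesis.

Now set $\omega=u+2\ep$, so that $|w-\omega|\le4\ep$. The indices with $d_i>\omega-\ep$ number fewer than $k$. By \eqref{stab} they contribute at most $\sqrt{k/n}\le\ep$ in absolute value to \eqref{real}. For the other indices $|w-d_i|\le5(\omega-d_i)$, and so
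\[
\big|(\omega-d_i)^{-1}-(w-d_i)^{-1}\big|\le20\ep\,|w-d_i|^{-2}.
\]
The conclusion follows from \eqref{stab} and \eqref{real}.
\end{proof}

\subsection{Changing the law of the entries}

To include the level $x=0$, we move the trivial eigenvalue of $L$ out of the way. Let
\[
H=\frac L{\sqrt n}-\frac{\one\one^t}n,\qquad\Lambda=\lm(H).
\]
Then $H\one=-\one$, and $H=L/\sqrt n$ on $\one^\perp$. Hence
\begin{equation}\label{TL}
\{T_n\le x\}=\big\{\Lambda\le x\sqrt{n/(n-1)}\big\},\qquad x\ge0.
\end{equation}
A superscript $\mathrm g$ indicates standard Gaussian entries.

We first compare smoothed versions of $\Lambda$. Let $Y$ be diagonal, with i.i.d.\ entries $Y_i$ of density $\frac12e^{-|y|}$, and let $\Gamma$ be a standard Gumbel variable. Take $X,Y,\Gamma$ independent, and define
\[
\widehat\Lambda=\beta^{-1}\big(\log\Tr e^{\beta H+Y}+\Gamma\big).
\]
Applying Lindeberg's method to a soft maximum is a standard device \cite{Ch}, and Tropp \cite{Tr} uses Stahl's theorem to compare trace exponentials of random matrices. The role of $Y$ here is to allow an integration by parts that bounds the entire Lindeberg error by a derivative with respect to the level.

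\begin{prop}\label{shift}
For $1\le\beta\le\sqrt n$ and all $x\in\R$,
\[
\PP\big(\widehat\Lambda^{\mathrm g}\le x-C\beta^2/\sqrt n\big)\le\PP\big(\widehat\Lambda\le x\big)\le\PP\big(\widehat\Lambda^{\mathrm g}\le x+C\beta^2/\sqrt n\big).
\]
\end{prop}

\begin{proof}
Let $Q=e^{\beta(H-x)+Y}$, $U=\Tr Q$ and $q_i=Q_{ii}$. Write $\langle F\rangle=\E_Y[Fe^{-U}]$ and $\partial_i=\partial/\partial Y_i$. Then
\[
f:=\PP(\widehat\Lambda\le x\mid X)=\langle1\rangle,\qquad\partial_xf=\beta\sum_i\langle q_i\rangle.
\]
We have $\partial_iU=q_i$, and $0\le\partial_iq_i\le q_i$ by \eqref{stahl}. Apply the identity $\E_Y[\partial_iF]=\E_Y[\operatorname{sgn}(Y_i)F]$ to the bounded function $F=q_i^ke^{-U}$. It gives $\langle q_i^{k+1}\rangle\le(k+1)\langle q_i^k\rangle$. Therefore, for every value of $X$,
\begin{equation}\label{mom}
\langle q_i^k\rangle\le k!\,\langle q_i\rangle,\qquad k\ge1.
\end{equation}

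Fix $i<j$ and regard all quantities as functions of $s=\beta X_{ij}/\sqrt n$. By \eqref{lap} and \eqref{stahl},
\[
0\le U'=(e_i-e_j)^tQ(e_i-e_j)\le2(q_i+q_j),\qquad0\le U''\le2U',\qquad0\le U'''\le4U'.
\]
The trace exponential is convex, so the mixed derivative $q_i'=\partial_s\partial_iU$ satisfies $|q_i'|\le(U''\,\partial_i^2U)^{1/2}\le2(q_i+q_j)$. The same holds for $q_j'$. Put $p_{ij}=\langle q_i+q_j\rangle$. Differentiating and using \eqref{mom}, we find
\[
|f'''|\le Cp_{ij},\qquad|p_{ij}'|\le Cp_{ij}.
\]
In particular, $e^{-C|s|}\le p_{ij}(s)/p_{ij}(0)\le e^{C|s|}$.

For $t\in[0,1]$, let $\E_t$ denote expectation when the entries are i.i.d.\ with law $t\,\mathrm{Law}(\xi)+(1-t)N(0,1)$, and put $\Psi(t,x)=\E_tf$. The derivative $\partial_t\Psi$ is the sum, over $i<j$, of the change in $\E_tf$ when the law of $X_{ij}$ alone is changed from $N(0,1)$ to that of $\xi$. The first two moments agree, and $\E|\xi|^3e^{C|\xi|}<\infty$. By Taylor's formula at $s=0$, each change is at most
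\[
C\beta^3n^{-3/2}\,\E_t\,p_{ij}(0)\le C'\beta^3n^{-3/2}\,\E_t\,p_{ij}
\]
in absolute value. Since $\sum_{i<j}p_{ij}=(n-1)\beta^{-1}\partial_xf$, we conclude that
\[
|\partial_t\Psi|\le C\beta^2n^{-1/2}\,\partial_x\Psi.
\]
Thus $\Psi(t,x+tC\beta^2/\sqrt n)$ is nondecreasing in $t$, and $\Psi(t,x-tC\beta^2/\sqrt n)$ is nonincreasing. Comparing $t=0$ with $t=1$ proves the claim.
\end{proof}

The probability that $\widehat\Lambda$ is far from $\Lambda$ is much larger than $e^{-n}$, so it cannot simply be added as an error. We remove the smoothing with Harris' inequality instead.

\begin{teo}\label{compare}
Under Condition \ref{con}, let $\ep=n^{-1/30}$. For every fixed $K>0$ and all $x\ge-1$,
\[
\PP(\Lambda\le x)\le\big(1+e^{-n^{1/7}}\big)\,\PP(\Lambda^{\mathrm g}\le x+7\ep)+3e^{-Kn}.
\]
The same inequality holds with $\Lambda$ and $\Lambda^{\mathrm g}$ interchanged.
\end{teo}

\begin{proof}
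Write $H=\diag(L_{ii}/\sqrt n)-B$. By \eqref{norm} there is a constant $r$ with $\PP(\|B\|>r)\le e^{-Kn}$. Let $M=r^2/\ep+r+1$. By \eqref{cramer}, the event $E_i=\{L_{ii}\le-M\sqrt n\}$ has probability at least $e^{-M^2}$.

Fix $A\subset\{1,\dots,n\}$ and $y\ge-1$. Let $E_A(y)$ be the event that the principal submatrix of $H$ indexed by $A^c$ has no eigenvalue above $y$. By \eqref{lap}, this event and the $E_i$ are decreasing in every entry of $X$. Suppose that $E_A(y)$ and all $E_i$, $i\in A$, occur, and that $\|B\|\le r$. Then for every unit vector $u$,
\begin{align*}
u^tHu&\le y|u_{A^c}|^2+2r|u_A||u_{A^c}|+(r-M)|u_A|^2\\
&\le(y+\ep)|u_{A^c}|^2-|u_A|^2\le y+\ep.
\end{align*}
Harris' inequality therefore gives
\begin{equation}\label{repair}
\PP(E_A(y))\le e^{M^2|A|}\big(\PP(\Lambda\le y+\ep)+e^{-Kn}\big).
\end{equation}

Take $\beta=n^{1/5}$, so that $\beta\ep=n^{1/6}$, and let $A=\{i:Y_i<-\beta\ep\}$. This random set is independent of $X$. Since $M^2=O(n^{1/15})$,
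\[
\E e^{M^2|A|}\le\big(1+e^{M^2-\beta\ep}\big)^n\le1+\varrho,\qquad\varrho:=e^{-n^{1/6}/2}.
\]
If $\widehat\Lambda\le x$ and $\Gamma\ge-\beta\ep$, then $\lm(H+Y/\beta)\le x+\ep$, and so $E_A(x+2\ep)$ occurs. Also $\PP(\Gamma<-\beta\ep)=\exp(-e^{\beta\ep})$. Hence, by \eqref{repair},
\begin{equation}\label{sm1}
\PP(\widehat\Lambda\le x)\le(1+\varrho)\,\PP(\Lambda\le x+3\ep)+2e^{-Kn}.
\end{equation}
In the other direction, $\widehat\Lambda\le\Lambda+\beta^{-1}(\log n+\max_iY_i+\Gamma)$. By independence,
\begin{equation}\label{sm2}
\PP(\widehat\Lambda\le x+3\ep)\ge(1-\varrho)\,\PP(\Lambda\le x).
\end{equation}
Both bounds also hold for Gaussian entries. Since $C\beta^2/\sqrt n\le\ep$, the theorem follows by applying \eqref{sm2}, Proposition \ref{shift} and \eqref{sm1} in turn.
\end{proof}

\section{Limiting law for Gaussian entries}

In this section the entries are standard Gaussian. We use a decomposition due to Huang and Landon \cite{HL}, which is also the starting point of \cite{CLO1}. For $u,v\perp\one$,
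\[
\frac1n\operatorname{Cov}(u^tLu,v^tLv)=\sum_iu_i^2v_i^2+\frac2n(u^tv)^2+\frac1n|u|^2|v|^2.
\]
Thus, as a quadratic form on $\one^\perp$, $H$ has the law of $D+W+g\,\mathrm{Id}$. Here $D=\diag(d_1,\dots,d_n)$ has i.i.d.\ standard Gaussian entries, $W$ is as in Section 3.1 with $N=n$, $g\sim N(0,1/n)$, and the three are independent. Let $D'$ and $W'$ be the compressions to $\one^\perp$. We may then assume that
\[
\Lambda=\max\{-1,\ \lm(D'+W')+g\}.
\]
We bound $\Lambda$ from above by applying Proposition \ref{edge}(a) to $D+W$. For the converse we apply Proposition \ref{edge}(b) to $D'+W'$, conditionally on $D$ and $g$, in an eigenbasis of $D'$. Let $d_{(1)}\ge\dots\ge d_{(n)}$ and $d_1'\ge\dots\ge d_{n-1}'$ be the eigenvalues of $D$ and $D'$. Then
\begin{equation}\label{inter}
d_i'\ge d_{(i+1)},\qquad d_1'\ge d_{(1)}-2\|D\|/n.
\end{equation}
The first bound is Cauchy interlacing. The second follows by testing $D$ on the unit vectors
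\begin{equation}\label{wi}
\mathbf w_i=\sqrt{n/(n-1)}\,(e_i-\one/n)\in\one^\perp.
\end{equation}

\begin{prop}\label{dense}
For Gaussian entries, uniformly in $x\ge-1/2$,
\[
-\frac1n\log\PP(\Lambda\le x)=I(x)+O(n^{-1/20}).
\]
\end{prop}

\begin{proof}
Let $\ep=n^{-1/20}$. By Proposition \ref{propI}(a), $I$ is bounded and Lipschitz on $[-1,\infty)$.

\textit{Upper bound on the probability.} For $\omega,y\in\R$, consider the event
\[
\mathcal A(\omega,y)=\Big\{\max_id_i<\omega,\quad\omega+\frac1n\sum_i\frac1{\omega-d_i}+g\le y\Big\}.
\]
For every $\theta\ge0$, Markov's inequality bounds its probability by $e^{n\theta(y-\omega)+n\theta^2/2}Z(\omega,\theta)^n$. Hence $\PP(\mathcal A(\omega,y))\le e^{-nI(y)}$.

Let $k=\lfloor\ep^2n\rfloor$, and choose a constant $K$ with $K^2/2>I(-1)$. Apply Proposition \ref{edge}(b) at level $x-g$, use \eqref{inter}, and round $\omega$ up to a multiple of $\ep$. Outside an event of probability at most $2e^{-K^2n/2}+e^{-cn^{13/10}}$, the inequality $\Lambda\le x$ then implies the following. There are $\omega\in\ep\mathbb Z$ with $|\omega-x|\le K+4$ and a set $A$ of $k$ indices such that
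\begin{equation}\label{trim}
\max_{i\notin A}d_i<\omega,\qquad\omega+\frac1n\sum_{i\notin A}\frac1{\omega-d_i}+g\le x+26\ep.
\end{equation}
Fix $\omega$ and $A$. The event $\{d_i\le\omega-1\text{ for all }i\in A\}$ is independent of \eqref{trim} and has probability at least $c^k$. Together the two events imply $\mathcal A(\omega,x+27\ep)$. So \eqref{trim} has probability at most $C^ke^{-nI(x+27\ep)}$. There are at most $Cn^k/\ep$ pairs $(\omega,A)$, and $k\log n=O(n\ep)$. This gives $\PP(\Lambda\le x)\le e^{-nI(x)+Cn\ep}$.

\textit{Lower bound on the probability.} Let $y=x-3\ep$, and choose $\omega$ with $J(\omega,y)\le I(y)+\ep$. Write $g=n^{-1}\sum_ig_i$ with i.i.d.\ standard Gaussian $g_i$. On $\{d_i<\omega\}$ put
\[
V_i=\omega+\frac1{\omega+\ep-d_i}+g_i,\qquad\text{and let}\qquad\mathcal Z(\theta)=\E[e^{-\theta V_1};\,d_1<\omega].
\]
Let $\theta\ge0$ maximize $-\theta y-\log\mathcal Z(\theta)$, and call the maximum $J'$. Then $J'\le J(\omega,y)$. The argument for \eqref{theta} gives $\theta\le\sqrt{2J'}\le C$.

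Tilt the law of each pair $(d_i,g_i)$ by the density $e^{-\theta V_i}\mathbb I\{d_i<\omega\}/\mathcal Z(\theta)$. Under the new law $V_i$ has variance at most $1+\ep^{-2}$. Its mean is at most $y$, with equality if $\theta>0$. By Chebyshev's inequality, the average $\overline V$ is within $\ep$ of this mean with tilted probability at least $1/2$. Undoing the tilt,
\[
\PP\big(\max_id_i<\omega,\ \overline V\le y+\ep\big)\ge\tfrac12e^{-nJ'-n\theta\ep}.
\]
On this event, Proposition \ref{edge}(a) with $\omega+\ep$ in place of $\omega$ shows that $\Lambda\le y+3\ep=x$ with conditional probability at least $1/2$. Hence $\PP(\Lambda\le x)\ge e^{-nI(x)-Cn\ep}$.
\end{proof}

When $I(x)$ is small, an additive error is too crude. In that range we compare $\Lambda$ with the largest entry of $D$.

\begin{prop}\label{gauss}
For Gaussian entries, uniformly in $-1/2\le x\le2n^{1/600}$,
\[
-\log\PP(\Lambda\le x)=nI(x)\big(1+O(n^{-1/600})\big).
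\]
\end{prop}

\begin{proof}
If $I(x)\ge n^{-1/22}$, this follows from Proposition \ref{dense}. Suppose then that $I(x)<n^{-1/22}$. By Proposition \ref{propI}, $x^2\ge(1/11-o(1))\log n$, and so
\begin{equation}\label{IP}
I(x)=\bP(\omega_x)\big(1+O(n^{-1/600})\big).
\end{equation}
Let $\ep=n^{-1/300}$. Call an event negligible if its probability is at most $\exp(-cn\ep^{12})=\exp(-cn^{24/25})$. The events $|g|>\ep$ and $\|D\|>\sqrt n$ are negligible. We claim that, up to negligible events,
\begin{equation}\label{sand}
\{d_{(1)}\le\omega_x-9\ep\}\subset\{\Lambda\le x\}\subset\{d_{(1)}\le\omega_x+61\ep\}.
\end{equation}

For the first inclusion take $\omega=\omega_x-8\ep$, so that $h(\omega)\le x-4\ep$. The variables $1/\max(\omega-d_i,\ep)$ lie in $[0,1/\ep]$ and have mean at most $m(\omega)+\bP(\omega-1)/\ep\le m(\omega)+\ep$. By Hoeffding's inequality their average is at most $m(\omega)+2\ep$, outside a negligible event. When $d_{(1)}\le\omega-\ep$ they equal $1/(\omega-d_i)$. Proposition \ref{edge}(a) then gives $\Lambda\le h(\omega)+4\ep\le x$, again outside a negligible event.

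For the second inclusion use Proposition \ref{edge}(b) with $k=1$, together with \eqref{inter}. Outside a negligible event, $\Lambda\le x$ yields an $\omega>d_1'$ such that
\[
h_n(\omega):=\omega+\frac1n\sum_{i=1}^n\frac1{\max(\omega-d_i,1)}\le x+27\ep.
\]
The function $h_n$ is nondecreasing. By Hoeffding's inequality, $h_n(\omega_x+60\ep)\ge x+29\ep$ outside a negligible event. Hence $d_1'<\omega_x+60\ep$, and \eqref{inter} completes the proof of \eqref{sand}.

The outer events in \eqref{sand} have probabilities $\Phi(\omega_x+O(\ep))^n\ge\exp(-Cn^{21/22})$. Since $21/22<24/25$, we may take logarithms to obtain
\[
-\log\PP(\Lambda\le x)=n\bP(\omega_x)\big(1+O(x\ep)\big)+O\big(e^{-cn^{24/25}}\big).
\]
Here $x\ep\le2n^{-1/600}$ and $\bP(\omega_x)\ge e^{-x^2}\ge e^{-4n^{1/300}}$. The result follows from \eqref{IP}.
\end{proof}

\section{Uniform law for the largest eigenvalue}

We can now state and prove the main result.

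\begin{teo}\label{main}
Let $L$ be the Laplacian of a matrix $X$ satisfying Condition \ref{con}. Let $T_n=\sqrt{n-1}\,\lm(L)/n$, and let $I$ be given by \eqref{I}.
\begin{enumerate}
\item[(a)] If $\xi$ is standard Gaussian, then uniformly in all $x\ge0$,
\[
-\log\PP(T_n\le x)=nI(x)\big(1+O(n^{-1/700})\big).
\]
\item[(b)] In general, for any sequence $\rho_n\to0$, uniformly in $0\le x\le\rho_n\sqrt n$,
\[
-\log\PP(T_n\le x)=nI(x)R_n(x)\left(1+O\Big(n^{-1/700}+\frac x{\sqrt n}\Big)\right),
\]
where $R_n(x)=\PP(L_{11}>x\sqrt{n-1})/\bP(x)$.
\end{enumerate}
\end{teo}

By \eqref{cramer}, $R_n(x)=1+o(1)$ when $x=o(n^{1/6})$, so in that range the answer is asymptotically independent of $\xi$. If $\E\xi^3\ne0$, this range cannot be enlarged, since $R_n(sn^{1/6})\to\exp(s^3\E\xi^3/6)$ for fixed $s>0$.

\begin{proof}
\textit{Step 1: $0\le x\le n^{1/600}$.} Choose $K$ in Theorem \ref{compare} so large that $\PP(\Lambda^{\mathrm g}\le-1/2)\ge e^{-Kn/2}$. This is possible by Proposition \ref{dense}. With \eqref{TL} and $s=8n^{-1/30}$ we obtain
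\[
\log\PP(\Lambda^{\mathrm g}\le x-s)-Ce^{-n^{1/7}}\le\log\PP(T_n\le x)\le\log\PP(\Lambda^{\mathrm g}\le x+s)+Ce^{-n^{1/7}}.
\]
We have $I(x\pm s)=I(x)(1+O(n^{-1/600}))$. This follows from Proposition \ref{propI}(a) if $I(x)\ge n^{-1/22}$, and from Proposition \ref{propI}(b) otherwise. Moreover, $I(x)\ge e^{-n^{1/300}}$ and $R_n(x)=1+O(n^{-1/3})$ in this range. Both assertions now follow from Proposition \ref{gauss}.

\textit{Step 2: reduction to one row for $x>n^{1/600}$.} Put $\delta=n^{-1/700}$ in case (a) and $\delta=n^{-1/700}+x/\sqrt n$ in case (b). Let $p=\PP(S_1>x)$. By the Gaussian tail asymptotics and, in case (b), by \eqref{cramer}, we have $p=e^{-(1/2+o(1))x^2}$ and
\begin{equation}\label{reg}
\PP(S_1>x-b/x)=pe^b(1+O(\delta))\quad\text{for }0\le b\le30,\qquad\PP(|S_1|>2x)\le e^{-x^2}.
\end{equation}
In view of \eqref{Iasym}, and because $np=O(1/n)$, it is enough to prove that
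\begin{equation}\label{goal}
\PP(T_n>x)=enp\,(1+O(\delta)).
\end{equation}

The variable $T_n$ is the largest eigenvalue of
\[
\mathcal L=\frac{n-1}n\diag(S_i)-\frac{\sqrt{n-1}}nX.
\]
Define
\[
\mathcal E_i=\big\{T_n>x,\quad\|X\|\le0.1x\sqrt n,\quad S_j\le0.8x\text{ for all }j\ne i\big\}.
\]
On $\mathcal E_i$ we must have $S_i>0.9x$, so these events are disjoint. Chernoff's bound with parameter $0.8x$ gives $\PP(S_1+S_2>1.6x)\le e^{-0.6x^2}$. In case (b) this uses $x=o(\sqrt n)$ and $\log\E e^{t\xi}\sim t^2/2$ as $t\to0$. With a union bound over pairs and \eqref{norm}, we get
\begin{equation}\label{one}
\PP(T_n>x)=n\PP(\mathcal E_1)+O(p).
\end{equation}

\textit{Step 3: the probability of $\mathcal E_1$.} With $\mathbf w_1$ as in \eqref{wi}, decompose $\one^\perp=\R\mathbf w_1\oplus V$, where $V=\{u\perp\one:u_1=0\}$. A direct computation gives $\mathbf w_1^t\mathcal L\mathbf w_1=S_1$. The projection $z$ of $\mathcal L\mathbf w_1$ onto $V$ satisfies
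\[
z_j=-\frac1{\sqrt n}\Big(X_{1j}-\frac{S_1}{\sqrt{n-1}}\Big)\quad(j\ge2),\qquad n|z|^2=\sum_{j\ge2}X_{1j}^2-S_1^2.
\]
Let $\mathcal L_V$ be the compression of $\mathcal L$ to $V$. Let $L'$ be the Laplacian of $(X_{ij})_{i,j\ge2}$, which is independent of the first row. The corresponding principal submatrix of $L$ is $L'+\diag(X_{1j})$, so
\begin{equation}\label{LV}
\|\mathcal L_V\|\le\|L'\|/\sqrt n+|S_1|/n+|z|.
\end{equation}
Whenever $\lm(\mathcal L_V)<x$, the Schur complement criterion gives
\begin{equation}\label{schur}
T_n>x\quad\Longleftrightarrow\quad S_1+z^t(x-\mathcal L_V)^{-1}z>x.
\end{equation}
On $\mathcal E_1$ we have $\lm(\mathcal L_V)\le0.9x$. Therefore $\mathcal E_1$ is contained in
\[
\mathcal F=\{S_1>x-10(1+|z|^2)/x\},
\]
an event that depends only on the first row.

For a large constant $C_1$, let
\[
\mathcal T=\big\{\big||z|^2-1\big|\le C_1\delta,\ |S_1|\le2x\big\},\qquad\mathcal U=\big\{\|L'\|\le C_1\sqrt{n\log n}\big\}.
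\]
By \eqref{norm} and the sub-Gaussian tail bound for row sums, $\PP(\mathcal U^c)\le1/n$. We claim that
\begin{equation}\label{FT}
\PP(\mathcal F\setminus\mathcal T)\le p/n.
\end{equation}
In case (b), Bernstein's inequality for $\sum_jX_{1j}^2$ and \eqref{reg} give $\PP(\mathcal T^c)\le3e^{-x^2}$, because $n\delta^2\ge x^2$ and $\delta\to0$. In case (a), $S_1$ and $z$ are independent and $n|z|^2$ has the $\chi^2_{n-2}$ law. Also $\bP(x-b/x)\le e^{2b}p$ for all $b\ge0$, since $\varphi/\bP\le2x$ on $(-\infty,x]$. Hence
\[
\PP(\mathcal F\setminus\mathcal T)\le e^{-x^2}+p\,\E\big[e^{20(1+|z|^2)};\ \big||z|^2-1\big|>C_1\delta\big]\le e^{-x^2}+Cpe^{-cn\delta^2}.
\]
This proves \eqref{FT} in both cases.

By \eqref{reg} and \eqref{FT}, $\PP(\mathcal F)=O(p)$. Since $\mathcal U$ is independent of $\mathcal F$,
\begin{equation}\label{FTU}
\PP\big(\mathcal F\setminus(\mathcal T\cap\mathcal U)\big)=O(p/n).
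\end{equation}
On $\mathcal T\cap\mathcal U$, the bound \eqref{LV} gives $\|\mathcal L_V\|\le\delta x$, and therefore $z^t(x-\mathcal L_V)^{-1}z=(1+O(\delta))/x$. On the same event, for $j\ge2$,
\[
|S_j|\le(\|L'\|+|X_{1j}|)/\sqrt{n-1}=o(x).
\]
Now \eqref{schur}, \eqref{FTU} and \eqref{norm} show that, up to events of probability $O(p/n)$,
\[
\{S_1>x-(1-C\delta)/x\}\subset\mathcal E_1\subset\{S_1>x-(1+C\delta)/x\}.
\]
By \eqref{reg}, $\PP(\mathcal E_1)=ep(1+O(\delta))$. Together with \eqref{one}, this proves \eqref{goal}.
\end{proof}

We record what the theorem says inside and outside the Gumbel window. The rate in part (b) below is the same as for the maximum of independent Gaussian variables \cite{LLR}.

\begin{cor}
Under Condition \ref{con}, the following statements hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_{x\in\R}\big|\PP(T_n\le x)-\gamma_M((-\infty,x])^n\big|=O(n^{-1/700})$.
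\item[(b)] With $a_n$ and $b_n$ as in \eqref{ab},
\[
\sup_{y\in\R}\big|\PP(a_n(T_n-b_n)\le y)-e^{-e^{-y}}\big|\sim\frac{(\log\log n)^2}{16e\log n}.
\]
\item[(c)] For every fixed $x\ge0$, $n^{-1}\log\PP(T_n\le x)\to-I(x)$.
\item[(d)] Let $x_n\to\infty$ with $x_n=o(n^{1/6})$. Then $-\log\PP(T_n\le x_n)\sim en\bP(x_n)$. If also $n\bP(x_n)\to0$, then $\PP(T_n>x_n)\sim en\bP(x_n)$. For Gaussian entries no upper restriction on $x_n$ is needed.
\end{enumerate}
\end{cor}

\begin{proof}
Parts (c) and (d) follow directly from Theorem \ref{main}, \eqref{cramer} and \eqref{Iasym}.

For $\sqrt{\log n}\le x\le\log n$, the bound in (a) follows from Theorem \ref{main}, Proposition \ref{propI}(b) and the estimate $\sup_{t\ge0}|e^{-t(1+\delta)}-e^{-t}|=O(|\delta|)$ for small $|\delta|$. At the two ends of this interval, both distribution functions are within $O(1/n)$ of $0$ and of $1$, respectively. Monotonicity covers the remaining $x$.

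For (b), let $\ell=a_n(a_n-b_n)\sim\frac12\log\log n$. If $|y|\le4\ell$, then \eqref{Iasym} gives
\[
nI(b_n+y/a_n)=e^{-y}\Big(1-\frac{(y-\ell)^2}{2a_n^2}+O(\ell/a_n^2)\Big).
\]
So, uniformly for these $y$,
\[
\PP(a_n(T_n-b_n)\le y)-e^{-e^{-y}}=e^{-y-e^{-y}}\frac{\ell^2}{2a_n^2}+O(\ell/a_n^2).
\]
For $|y|>4\ell$ the difference is $O(\ell/a_n^2)$ by monotonicity. The maximum of $e^{-y-e^{-y}}$ is $1/e$, which gives the constant.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(a)] In $\mathbb Z_2$ Synchronization one observes $A=vv^t+\sigma X$, with $v\in\{\pm1\}^n$ and Gaussian $X$. The relaxation maximizes $\Tr(AQ)$ over positive semidefinite $Q$ with unit diagonal. By semidefinite duality (see \cite{Ba}), $vv^t$ is a maximizer exactly when the Laplacian of $\diag(v)A\diag(v)$ is positive semidefinite. That Laplacian has the law of $n\,\mathrm{Id}-\one\one^t-\sigma L$. So, uniformly in $\sigma>0$, the probability that $vv^t$ is a maximizer is
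\[
\exp\big\{-nI(\sqrt{n-1}/\sigma)\big(1+O(n^{-1/700})\big)\big\}.
\]
\item[(b)] Consider, as in \cite{AP}, a block diagonal matrix with $k$ independent Gaussian Laplacian blocks, here each of size $n$. Let $T_{n,k}$ be its largest eigenvalue multiplied by $\sqrt{n-1}/n$. Theorem \ref{main}(a) gives
\[
-\log\PP(T_{n,k}\le x)=knI(x)\big(1+O(n^{-1/700})\big),
\]
uniformly in $k\ge1$ and $x\ge0$. By \eqref{Iasym}, $a_{kn}(T_{n,k}-b_{kn})$ converges to the standard Gumbel law as $n\to\infty$, with no restriction on the growth of $k$.
\end{enumerate}
\end{remark}

\end{document}
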